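\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\Shr}{Shr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Linear Convergence of ISTA and FISTA\\ on the LASSO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Boley and Zhang proved that ISTA and FISTA eventually converge linearly on a
LASSO problem whose solution is unique and strictly complementary. We give a short,
self-contained proof by showing that a single energy contracts every two steps. The
argument holds from the first step, allows any momentum parameters in $[0,1]$, and
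does not need strict complementarity. When that hypothesis is added, the same energy
gives the sharp local rates. Two small examples illustrate the role of the hypotheses.
\end{abstract}

\section{Introduction}
Least squares with an $l_1$ penalty, known as the LASSO \cite{T96}, is a basic model
in sparse regression and signal recovery. Given $A\in\R^{m\times n}$, $b\in\R^m$ and
$\lambda>0$, one solves
\begin{equation}\label{lasso}
\min_{x\in\R^n} F(x),\qquad F(x)=\half\|Ax-b\|^2+\lambda\|x\|_1 .
\end{equation}
Two standard solvers are the iterative shrinkage thresholding algorithm ISTA
\cite{DDD04} and its accelerated form FISTA \cite{BT09}, which adds a momentum term
whose coefficient tends to $1$. Their general worst-case bounds are sublinear.
Nevertheless, Tao, Boley and Zhang \cite[\S5.2]{TBZ} showed that both methods
eventually converge linearly if \eqref{lasso} has a unique solution and that solution
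is strictly complementary.

For ISTA this behavior is well understood. Early results are in \cite{BL08,HYZ08}, and
error bounds remove both hypotheses \cite{BLN18,BNPS17}. Wen, Chen and Pong
\cite{WCP17} extended the error bound method to iterations with momentum, using an
energy of the kind introduced by Alvarez \cite{A00}. Theirs is the argument closest to
ours, but it needs the momentum to stay away from $1$, which excludes FISTA.

For FISTA, the proof in \cite{TBZ} has three stages. It quotes a global convergence
theorem, shows that the signs of the iterates settle, and then controls a product of
varying nonsymmetric matrices by spectral analysis. Liang, Fadili and Peyr\'e
\cite{LFP17} and Johnstone and Moulin \cite{JM16} follow a similar plan for more
general problems and a modified momentum rule. Lyapunov proofs of linear convergence
are known under strong convexity \cite{BCL23,LSY24}; see also \cite{LW26} for constant
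momentum and \cite{ZY26} for smooth objectives. To apply such results to \eqref{lasso}
when $A$ has a kernel, one still needs the first two stages. Under quadratic growth and
uniqueness, the bounds of \cite{ADR24} for a fixed momentum rule decay polynomially.

In this work we prove linear convergence with none of the three stages. The usual
energy estimate for FISTA discards a square, and we observe that this square alone
forces geometric decay. The whole proof consists of Lemma~\ref{lem:growth},
Lemma~\ref{lem:energy} and a few lines in Theorem~\ref{thm:main}, and it relies on no
earlier convergence result. It also makes strict complementarity unnecessary, which to
our knowledge is new for FISTA.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The subscript
$i$ denotes a coordinate, while $j$ and $k$ count iterations. Linear convergence means
that the error is $O(q^k)$ for some $q<1$.

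Section~\ref{sec:prelim} fixes the setting and derives a growth bound from uniqueness.
Section~\ref{sec:energy} introduces the energy. Section~\ref{sec:linear} proves the
main theorem and recovers the rates of \cite{TBZ}. The remaining sections are
complements: Section~\ref{sec:accel} shows that the rates are attained, and
Section~\ref{sec:examples} gives two examples.

\section{Preliminaries}\label{sec:prelim}
Both methods use a step $1/L$, where $L>0$ and $L\ge\|A^{\T}A\|$. Replacing
$(A,b,\lambda,L)$ by $(A/\sqrt L,\,b/\sqrt L,\,\lambda/L,\,1)$ divides $F$ by $L$ and
changes neither the solutions nor the iterates. We therefore assume $L=1$, and put
\[
M=I-A^{\T}A,\qquad \|v\|_M^2=v^{\T}Mv=\|v\|^2-\|Av\|^2 .
\]
The matrix $M$ is positive semidefinite. Thus $\|\cdot\|_M$ is a seminorm, it obeys the
Cauchy--Schwarz inequality, and $\|v\|_M\le\|v\|$.

\subsection{Optimality condition}
The shrinkage operator is given by
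$\Shr_\lambda(w)_i=\sign(w_i)\max\{|w_i|-\lambda,0\}$. One checks coordinatewise that
\begin{equation}\label{shr}
x=\Shr_\lambda(w)\iff w-x\text{ is a subgradient of }\lambda\|\cdot\|_1\text{ at }x .
\end{equation}
Let $x^*$ solve \eqref{lasso}, and set $w^*=Mx^*+A^{\T}b$. Then
$w^*-x^*=A^{\T}(b-Ax^*)$, so the first order optimality condition says that
$x^*=\Shr_\lambda(w^*)$. As in \cite{TBZ}, the solution is \emph{strictly
complementary} if $|w_i^*|\ne\lambda$ for every $i$. We write $\Delta(x)=F(x)-F(x^*)$.

\subsection{Uniqueness}
Quadratic growth of $F$ is well known \cite{BLN18,BNPS17}. For a unique solution it can
be seen by looking along rays.

\begin{lemma}\label{lem:growth}
Suppose $x^*$ is the unique solution of \eqref{lasso}. For every $B\ge0$ there is $C>0$
such that $\|x-x^*\|^2\le C\Delta(x)$ whenever $\Delta(x)\le B$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ no larger than any nonzero $|x_i^*|$. By uniqueness, $\Delta$ has
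a minimum $\delta>0$ on the sphere of radius $\varepsilon$ about $x^*$. Write $x=x^*+sv$
with $\|v\|=\varepsilon$ and $s\ge0$.

On $0\le s\le1$ no coordinate of $x^*+sv$ crosses zero, so
$\Delta(x^*+sv)=c_1s+c_2s^2$, with $c_1\ge0$ by optimality. Hence
$\Delta(x)\ge(c_1+c_2)s^2\ge\delta s^2$. For $s\ge1$, convexity gives
$\Delta(x)\ge\delta s$, so $\delta^2s^2\le B\Delta(x)$. Take
$C=\varepsilon^2\max\{1/\delta,\,B/\delta^2\}$.
\end{proof}

\subsection{ISTA and FISTA iteration}
We treat the two methods together. Fix any $x_{-1}=x_0\in\R^n$ and any momentum
parameters $\tau_k\in[0,1]$, and repeat the following for $k=1,2,\dots$.
\begin{center}
\begin{tabular}{@{}l@{}}\toprule
Algorithm 1: One pass of shrinkage with momentum\\ \midrule
\qquad 1. $y_k=x_{k-1}+\tau_k(x_{k-1}-x_{k-2})$.\\
\qquad 2. $w_k=My_k+A^{\T}b$.\\
\qquad 3. $x_k=\Shr_\lambda(w_k)$.\\ \bottomrule
\end{tabular}
\end{center}
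ISTA is the case $\tau_k=0$. FISTA is the case $\tau_k=(t_{k-1}-1)/t_k$, where
$t_0=t_1=1$ and $t_{k+1}=\half\bigl(1+\sqrt{1+4t_k^2}\bigr)$ for $k\ge1$. Since
$\half\le t_{k+1}-t_k\le1$ for $k\ge1$, these $\tau_k$ lie in $[0,1)$, are positive for
$k\ge3$, and tend to $1$.

\section{An Energy with Monotonic Behavior}\label{sec:energy}
Let $e_k=x_k-x^*$, $d_k=x_k-x_{k-1}$ and $\Delta_k=\Delta(x_k)$. Define the energy and
the residual by
\[
E_k=\Delta_k+\half\|d_k\|_M^2,\qquad r_k=\|y_k-x_k\|_M .
\]

\begin{lemma}\label{lem:energy}
For every $k\ge1$,
\begin{align}
\Delta_k+\half\|Ae_k\|^2&\le r_k\|e_k\|_M, \label{gap}\\
\Delta_k+\half\|d_k\|^2+\half r_k^2&\le E_{k-1}. \label{descent}
\end{align}
\end{lemma}

\begin{proof}
Expand the quadratic part of $F$ exactly about $x_k$, and bound the $l_1$ part from
below using the subgradient $w_k-x_k$ given by \eqref{shr}. Since
$A^{\T}(Ax_k-b)+w_k-x_k=M(y_k-x_k)$, we obtain, for all $z$,
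\[
F(z)\ge F(x_k)+(y_k-x_k)^{\T}M(z-x_k)+\half\|A(z-x_k)\|^2 .
\]
The choice $z=x^*$ gives \eqref{gap} by Cauchy--Schwarz. The choice $z=x_{k-1}$ gives
\[
\Delta_{k-1}\ge\Delta_k-(y_k-x_k)^{\T}Md_k+\half\|Ad_k\|^2 .
\]
Moreover $\tau_kd_{k-1}=(y_k-x_k)+d_k$ and $\tau_k^2\le1$, so
\[
\half\|d_{k-1}\|_M^2\ge\half r_k^2+(y_k-x_k)^{\T}Md_k+\half\|d_k\|_M^2 .
\]
The sum of the last two inequalities is \eqref{descent}.
\end{proof}

The familiar form of \eqref{descent}, which follows from \cite[Lemma 2.3]{BT09}, is
$\Delta_k+\half\|d_k\|^2\le\Delta_{k-1}+\half\tau_k^2\|d_{k-1}\|^2$. The decrease it
guarantees carries the factor $1-\tau_k^2$, which tends to $0$ for FISTA. The term
$\half r_k^2$ carries no such factor. It is the gap at $x_k$ between $F$ and the
surrogate $F+\half\|\cdot-y_k\|_M^2$ of \cite{DDD04}. Related refinements of the descent
inequality for a proximal gradient step appear in \cite{CZ22,ZZ19}.

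\section{Unique Solution: Linear Convergence}\label{sec:linear}
\subsection{Global Linear Convergence}
The following theorem contains the linear convergence of both ISTA and FISTA.

\begin{theorem}\label{thm:main}
Suppose \eqref{lasso} has a unique solution $x^*$. For every starting point there are
$C>0$ and $\theta\in(0,1)$ such that, for any choice of $\tau_k\in[0,1]$, Algorithm~1
satisfies
\[
\|x_k-x^*\|^2\le C\Delta_k\le C\Delta_0\,\theta^{\lfloor k/2\rfloor}
\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
By \eqref{descent}, $r_k^2\le2(E_{k-1}-E_k)$. In particular
$\Delta_k\le E_k\le E_0=\Delta_0$, so Lemma~\ref{lem:growth} with $B=\Delta_0$ gives
$\|e_k\|^2\le C\Delta_k$ for all $k\ge0$. For $k\ge1$, \eqref{gap} now gives
$\Delta_k\le r_k\sqrt{C\Delta_k}$, that is, $\Delta_k\le Cr_k^2$. Put
$\kappa=C(1+C)$. Since $d_k=e_k-e_{k-1}$, we have for $k\ge2$
\[
E_k\le\Delta_k+\|e_k\|^2+\|e_{k-1}\|^2
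\le\kappa\,(r_k^2+r_{k-1}^2)
\le2\kappa\,(E_{k-2}-E_k).
\]
Hence $E_k\le\theta E_{k-2}$ with $\theta=2\kappa/(1+2\kappa)$.
\end{proof}

\subsection{Local Rates}
Under strict complementarity, the proofs in \cite{TBZ} also show that the signs settle,
and they bound the eventual rates. We now recover these conclusions. Let $P$ be the
diagonal projector onto the support of $x^*$, and let $\beta=\|PMP\|\in[0,1]$.

\begin{theorem}\label{thm:local}
Suppose the solution $x^*$ is unique and strictly complementary. Then $\beta<1$, and
every run of Algorithm~1 has an index $K\ge1$ such that:

{\em (a)}. $\sign(x_k)=\sign(x^*)$ for $k\ge K$.

{\em (b)}. For ISTA, $\|e_k\|\le\beta\|e_{k-1}\|$ for $k>K$.

{\em (c)}. For any $\tau_k\in[0,1]$, and in particular for FISTA,
$E_k\le\beta E_{k-1}$ for $k>K$. Hence $\|e_k\|=O(\beta^{k/2})$.
\end{theorem}

\begin{proof}
If $\beta=1$, some $v=Pv\ne0$ has $\|v\|_M=\|v\|$, that is, $Av=0$. Then $F(x^*+sv)$ is
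affine in $s$ near $0$ and minimal at $0$. It is therefore constant near $0$, contrary
to uniqueness.

(a). Theorem~\ref{thm:main} gives $w_k\to w^*$, and no $w_i^*$ equals $\pm\lambda$. So
from some index $K$ on, $\Shr_\lambda(w_k)$ and $\Shr_\lambda(w^*)$ have the same signs.

(b). For $k\ge K$ we have $x_k=Pw_k-\lambda\sign(x^*)$, and likewise
$x^*=Pw^*-\lambda\sign(x^*)$. Subtracting,
\begin{equation}\label{linear}
e_k=PM(y_k-x^*)\qquad(k\ge K).
\end{equation}
For ISTA and $k>K$ this reads $e_k=PMPe_{k-1}$.

(c). If $v=Pv$, then $\|v\|_M^2\le\beta\|v\|^2$ and $\|Av\|^2\ge(1-\beta)\|v\|^2$. For
$k>K$ this applies to $e_k$ and $d_k$. Thus \eqref{gap} gives
\[
\Delta_k\le\sqrt\beta\,r_k\|e_k\|-\frac{1-\beta}{2}\|e_k\|^2
\le\frac{\beta r_k^2}{2(1-\beta)},
\]
which rearranges to $\Delta_k\le\beta(\Delta_k+\half r_k^2)$. Add
$\half\|d_k\|_M^2\le\half\beta\|d_k\|^2$ and use \eqref{descent} to get
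$E_k\le\beta E_{k-1}$. Finally, $\|e_k\|^2\le CE_k$.
\end{proof}

To compare with \cite{TBZ}, note that the rates obtained there exceed, by an arbitrary
$\epsilon>0$, the spectral radii of
\[
R=MP\quad\text{for ISTA},\qquad
N'=\begin{pmatrix}2R&-R\\ I&0\end{pmatrix}\quad\text{for FISTA}.
\]
The eigenvalues $\alpha$ of $R$ are those of $PMP$. The eigenvalues $\gamma$ of $N'$
solve $\gamma^2-2\alpha\gamma+\alpha=0$, so $|\gamma|=\sqrt\alpha$. The two radii are
therefore $\beta$ and $\sqrt\beta$, and Theorem~\ref{thm:local} gives the same rates
with $\epsilon=0$. The estimates in \cite{TBZ} are written for $w_k$, which inherits our
rates because $\|w_k-w^*\|\le2\|e_{k-1}\|+\|e_{k-2}\|$.

\section{Acceleration}\label{sec:accel}
Near the solution FISTA is typically slower than ISTA \cite{LFP17,TBZ}. To confirm this
one needs lower bounds. We obtain them by following a single eigenvector, as in
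\cite{OC15}, and evaluating the energy along it.

\begin{proposition}
In the setting of Theorem~\ref{thm:local}, suppose $\beta>0$, and let $u$ be a unit
eigenvector of $PMP$ for $\beta$. If $u^{\T}e_j\ne0$ for some $j>K$, then
$\limsup_k\|e_k\|^{1/k}$ equals $\beta$ for ISTA and $\sqrt\beta$ for FISTA.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:local} gives the upper bounds. Put $a_k=u^{\T}e_k$ and
$h_k=\tau_k(a_{k-1}-a_{k-2})$. For $k>j$ the vector $y_k-x^*$ is fixed by $P$, so
\eqref{linear} gives $a_k=\beta(a_{k-1}+h_k)$. This settles ISTA, where $h_k=0$. For
FISTA let $Q_k=(1-\beta)a_k^2+\beta(a_k-a_{k-1})^2$. On substituting for $a_k$ the cross
terms cancel, leaving
\[
Q_k=\beta\bigl[(1-\beta)a_{k-1}^2+\beta h_k^2\bigr]\ge\beta\tau_k^2Q_{k-1}\qquad(k>j).
\]
Here $Q_j>0$, $\tau_k>0$ and $\tau_k\to1$, so $\liminf_kQ_k^{1/k}\ge\beta$. The claim
follows from $Q_k\le2\|e_k\|^2+2\|e_{k-1}\|^2$.
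\end{proof}

\section{Examples}\label{sec:examples}
Take $A=2^{-1/2}\,(1\ \ 1)$, $b=\sqrt2\,c$ and $\lambda=1$. Then $\|A\|=1$ and
\[
F(\xi,\eta)=\tfrac14(\xi+\eta-2c)^2+|\xi|+|\eta| .
\]

\medskip\noindent{\bf Example 1.}
For $c=1$ we have $F-1=\frac14(\xi+\eta)^2+(|\xi|-\xi)+(|\eta|-\eta)$, so $x^*=0$ is the
only solution. Since $w^*=(1,1)$, strict complementarity fails in both coordinates, and
the two corresponding columns of $A$ are linearly dependent. Theorem~\ref{thm:main}
still applies.

\medskip\noindent{\bf Example 2.}
For $c=2$ the solutions form the segment $\xi+\eta=2$, $\xi,\eta\ge0$. We show that
FISTA need not converge linearly, so uniqueness cannot be dropped from
Theorem~\ref{thm:main}. Let $s(\xi,\eta)=(\xi-\eta)/2$, $s_k=s(x_k)$ and
$\sigma_k=s(y_k)$. Then $w_k=(2+\sigma_k,\,2-\sigma_k)$, and so
\[
s_k=\sigma_k\quad\text{if }|\sigma_k|\le1,\qquad
s_k=\half(1+\sigma_k)\quad\text{if }1\le\sigma_k\le3 .
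\]
Put $\ell_k=s_k+(t_k-1)(s_k-s_{k-1})$, and note that $\sigma_{k+1}$ lies between $s_k$
and $\ell_k$. Starting from $x_0=(4,0)$ one finds
\[
s_1=1.5,\quad s_2=1.25,\quad s_3\approx1.090,\quad s_4\approx1.010,\quad
\sigma_5\approx0.968,\quad \ell_4\approx0.871 .
\]
Whenever $\sigma_k\in[0,1]$ we have $s_k=\sigma_k$, so
$s_k-s_{k-1}=\tau_k(s_{k-1}-s_{k-2})$, and this gives $\ell_k=\ell_{k-1}$. By induction,
$\sigma_k\in[0,1]$ and $\ell_k=\ell_4$ for all $k\ge5$. The differences $s_k-s_{k-1}$
are thus nonzero, and their successive ratios $\tau_k$ tend to $1$. Hence $x_k$ does not
converge linearly to any point.

\section{Conclusion}
Linear convergence of ISTA and FISTA on a LASSO problem with a unique solution follows
from quadratic growth and one subgradient inequality, evaluated at the solution and at
the previous iterate. The momentum rule enters only through $\tau_k^2\le1$. Strict
complementarity serves only to fix the final support, after which the same two estimates
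give the rate $\sqrt\beta$ for FISTA, against $\beta$ for ISTA.

\end{document}
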